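\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage{natbib}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\KL}{KL}
\newcommand{\md}{\mathrm{d}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\mG}{\mathbb{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
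\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BMO}{\mathrm{BMO}}
\newcommand{\cl}{\mathrm{cl}}

\title{Exploratory portfolio and consumption choice in constrained incomplete markets:\\
The critical temperature and policy iteration convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the entropy-regularized CRRA portfolio and consumption problem in an
incomplete market with random, possibly path-dependent coefficients. The mean
of the randomized portfolio is subject to a convex constraint such as
no-shorting. We give a necessary and sufficient condition for the exploratory
backward equation to have a solution bounded away from zero and infinity, and
show that this solution yields the unique optimal Gaussian and Gibbs policies.
For risk aversion above one, the condition is that the constrained market
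price of risk be of class BMO and that the temperature lie below a critical
value. Above that value the problem has infinite value. In the whole
subcritical range, policy iteration converges doubly exponentially from any
nondegenerate initial policy, with value and mode bounds that are uniform as
the temperature vanishes. Deploying the policy modes at a small temperature
$\eps$ loses utility of exact order $\eps^2|\log\eps|^2$. These results extend
and sharpen the CRRA theorems of Li, Yu, Yuan and Zeng, which concern complete
markets with constant coefficients.
\end{abstract}

\section{Introduction}

Portfolio and consumption choice under trading constraints is well understood
when the investor knows the market and does not randomize. Duality methods go
back to \citet{XS1992} and \citet{CK1992}. For random coefficients,
\citet{HIM2005} and \citet{CH2011} describe the solution by a quadratic
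backward stochastic differential equation (BSDE). Continuous-time
reinforcement learning starts instead from the exploratory formulation of
\citet{WZZ2020}, in which actions are drawn from distributions and entropy is
rewarded. Algorithms such as the $q$-learning of \citet{JZ2023} approximate
policy iteration for this regularized problem.

\citet{LYYZ2026} bring no-shorting into the exploratory Merton problem by
constraining the mean of the portfolio policy; see also \citet{LWZ2026} for
mean--variance selection. In a complete market with constant coefficients they
show that the optimal CRRA policies are Gaussian and Gibbs, provided that a
scalar ODE stays positive. For risk aversion $\gamma>1$ they give a sufficient
low-temperature condition for positivity. They also prove that policy
iteration converges doubly exponentially. With constant coefficients, however,
there is no hedging demand, and the optimal portfolio mean is found in a single
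update. Two questions arise. At which temperatures, exactly, is the problem
well posed? And do the solution and the rate of convergence persist when
investment opportunities are random, so that the portfolio mean has to be
found by the iteration as well?

We address both questions in an incomplete It\^o market. The coefficients need
not be Markovian or continuous, the market price of risk may be unbounded, and
the mean may be confined to any closed convex set containing the origin.

Our first tool is an inequality between the entropy and the utility earned by
a policy. Its best constant defines a critical temperature $\eps_*$, which we
show to be the threshold for solvability of the exploratory BSDE. The closest
earlier result is due to \citet{CG2025}, who use the same wealth-dependent
entropy weight. For one stock with constant coefficients, without consumption
or constraints, they show that the value is infinite beyond the lifetime of
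the associated ODE. That description relies on a scalar autonomous equation.
Markovian factor models are treated by \citet{DDJZ2026} and \citet{NN2026}
with a recursive entropy weight, which leads to a different objective, and
regime switching is treated by \citet{HLLZ2026}. The condition that we find on
the market has a known counterpart at zero temperature, where bounds on the
opportunity process are tied to reverse H\"older and BMO conditions; see
\citet{Nutz2010} and \citet{FMW2012}.

Our second tool is a global estimate for policy iteration. The interpretation
of this iteration as Newton's method is classical \citep{PB1979}, and
\citet{KSS2020} introduced BSDEs into its analysis. \citet{MWZ2026} obtain a
superexponential rate for Markovian entropy-regularized drift control. For
other recent Markovian results see \citet{Miao2026} and \citet{GGKTZ2026}, and
for an adjoint iteration in constrained portfolio choice see \citet{HKJ2026}.
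Without Markov structure, \citet{PT2024} analyze a different iterative scheme,
and \citet{MQ2026} prove exponential convergence in mean-square norms for
semilinear stochastic HJB equations. In our problem the generator is quadratic
in the martingale integrand and singular at zero. Neither PDE regularity nor
compactness is available to bring the iterates into the region where Newton's
method converges quadratically. We show instead that, at each time and state,
the total remaining improvement is bounded by a power of the improvement made
in the next step. This forces uniform convergence and also constructs the
solution. The proof uses the reverse H\"older inequality for BMO martingales
\citep{Kazamaki1994}. BMO changes of measure are also used by \citet{BCRW2026}
to study continuous gradient and Newton flows for stochastic control.

Our last tool is the observation that taking the modes of the optimal policies
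is one Newton step for the unregularized problem. The loss from modal
deployment is therefore quadratic in the bias of the value function. A similar
gain of order appears in the asymptotic expansion of \citet{DDJZ2026} for
their recursive model.

The results are as follows.
\begin{enumerate}
\item[(i)] Theorem~\ref{thm:main} gives a necessary and sufficient condition
for the exploratory BSDE to have a nondegenerate solution, identifies the
unique optimal policies, and shows that the value is infinite above $\eps_*$.

\item[(ii)] Proposition~\ref{prop:constant} settles the CRRA model of
\citet{LYYZ2026} at every constant temperature, including the critical one.
Proposition~\ref{prop:zero} shows that $\eps_*=0$ for $\gamma>1$ in some
standard models with unbounded Sharpe ratio.

\item[(iii)] Theorem~\ref{thm:modal} gives matching upper and lower bounds for
the bias of the value and for the loss from modal deployment.

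\item[(iv)] Theorem~\ref{thm:pi} proves that policy iteration converges doubly
exponentially at every subcritical temperature, and that this order cannot be
improved.
\end{enumerate}
As in the convergence theorem of \citet{LYYZ2026}, policy evaluation is exact.
We do not study sampling error or logarithmic utility.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:exploratory}
treats well-posedness, Section~\ref{sec:modal} modal deployment, and
Section~\ref{sec:pi} policy iteration. Appendices~\ref{app:pointwise}
and~\ref{app:estimates} contain the auxiliary estimates, and the remaining
appendices prove the results in the order in which they are stated.

\section{Market Model}\label{sec:model}

Let $T>0$. We work on a space $(\Omega,\mathcal G,\mG,\mP)$ with the usual
conditions that carries a $(d+1)$-dimensional $\mG$-Brownian motion
$(W,\widetilde W)$. The $d$-dimensional part $W$ drives the market, and
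$\widetilde W$ is the exploration noise. Let $\mF$ be the augmented filtration
of $W$ and $\mE_t:=\mE[\,\cdot\mid\mathcal F_t]$. We write $\|\cdot\|_\infty$
for the essential supremum over $[0,T]\times\Omega$. For $\mF$-progressive
processes we set
\[
  \|R\|_*:=\sup_{t\le T}\,\esssup\mE_t\int_t^T|R_s|\,\md s,
  \qquad \|z\|_{\BMO}^2:=\big\||z|^2\big\|_*,
\]
and we denote by $\cE(\theta)$ the stochastic exponential of
$\int\theta^\top\md W$.

The interest rate is $r_t$, and there are $m\le d$ stocks with prices
\[
  \frac{\md P_t^i}{P_t^i}=(r_t+e_t^i)\,\md t
  +\sum_{j=1}^d\sigma_t^{ij}\,\md W_t^j,\qquad i=1,\ldots,m.
\]
Throughout, $r,e,\sigma$ are $\mF$-progressive,
$\Sigma:=\sigma\sigma^\top$ is positive definite, and $r$ and
$\log\det\Sigma$ are bounded. With $\rho:=\sigma^\top\Sigma^{-1}e$, we also
assume that $\int_0^T(|\sigma_t|^2+|\rho_t|^2)\,\md t<\infty$ a.s.

Let $\cK\subset\mR^m$ be closed and convex with $0\in\cK$. No-shorting is the
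case $\cK=\mR_+^m$. Put $\cC_t:=\sigma_t^\top\cK$ and
\begin{equation}\label{eq:kappa}
  \kappa_t:=\max_{a\in\cK}\{2e_t^\top a-a^\top\Sigma_ta\}
  =\max_{w\in\cC_t}\{2\rho_t^\top w-|w|^2\}.
\end{equation}
The second maximum is attained at the projection $\widehat w_t$ of $\rho_t$
onto $\cC_t$. For a cone, $\kappa=|\widehat w|^2$ is the squared constrained
market price of risk.

Fix a risk aversion $\gamma>0$, $\gamma\ne1$, and put $p:=1-\gamma$. The
temperature is
\[
  \lambda_t=\eps\bar\lambda_t,\qquad \eps\ge0,
\]
where $\bar\lambda$ is a fixed positive $\mF$-progressive process with
$\log\bar\lambda$ bounded. Let $\cH$ denote differential entropy. For a pair
$\nu=(\pi,\eta)$ of probability laws on $\mR^m$ and $(0,\infty)$, describing
portfolio fractions and the relative consumption rate, define
\begin{gather*}
  a:=\int u\,\pi(\md u),\qquad w:=\sigma^\top a,\qquad
  q:=\int|\sigma^\top(u-a)|^2\,\pi(\md u),\\
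  \bar c:=\int c\,\eta(\md c),\qquad
  \tilde c:=\int c^p\,\eta(\md c),\qquad H:=\cH(\pi)+\cH(\eta),\\
  k:=\bar c+\frac\gamma2q,\qquad f:=\frac{\tilde c}{p}+\lambda H.
\end{gather*}
All entropy terms are omitted when $\eps=0$.

\begin{definition}\label{def:policy}
A \emph{policy} is a pair $\nu=(\pi,\eta)$ of $\mG$-progressive probability
kernels with $a_t\in\cK$ and
$\int_0^T(|w_t|^2+k_t+\tilde c_t)\,\md t<\infty$ a.s. If $\eps>0$, the kernels
must have densities with absolutely convergent entropy integrals. The wealth
process solves
\begin{equation}\label{eq:wealth}
  \frac{\md X_t}{X_t}=(r_t+\rho_t^\top w_t-\bar c_t)\,\md t
  +w_t^\top\md W_t+\sqrt{q_t}\,\md\widetilde W_t,\qquad X_0=x>0.
\end{equation}
The policy is \emph{admissible} if
\[
  \mE\Big[X_T^p+\int_0^TX_t^p\big(\tilde c_t+\lambda_t|\cH(\pi_t)|
  +\lambda_t|\cH(\eta_t)|\big)\,\md t\Big]<\infty.
\]
\end{definition}

The separate exploration noise in \eqref{eq:wealth} follows \citet{DDJZ2025}.

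\begin{remark}
For constant coefficients and $d=m$, \eqref{eq:wealth} has the generator used
by \citet{LYYZ2026}. Each of their admissible Markov policies can be realized
as an admissible policy on some space of the above kind, by splitting its
driving Brownian motion on an extension. Our results hold on every such space.
We do not need their additional martingale admissibility condition.
\end{remark}

For an $\mF$-progressive $w$ with $w_t\in\cC_t$ and
$\int_0^T|w_t|^2\,\md t<\infty$, let $S^w$ be the wealth from pure investment:
$\md S^w/S^w=(r+\rho^\top w)\,\md t+w^\top\md W$ and $S_0^w=1$.

\begin{definition}\label{def:M}
The market satisfies \emph{Condition} (M) if there is $\Lambda<\infty$ such
that
\[
  \begin{cases}
  \|\kappa\|_*\le\Lambda,&\text{if }\gamma>1,\\
  \mE_t\big[(S_T^w/S_t^w)^p\big]\le\Lambda\ \text{ for all $t$ and all such }w,
  &\text{if }\gamma<1.
  \end{cases}
\]
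\end{definition}

Condition (M) holds for every $\gamma$ if $\int_0^T\kappa_t\,\md t$ is
bounded. For $\gamma<1$ this follows from
$\rho^\top w-\gamma|w|^2/2\le\kappa/(2\gamma)$, which is \eqref{eq:kappa}
tested at $\gamma w$. In particular, (M) holds in every market with a bounded
Sharpe ratio.

\section{Exploratory Formulation and the Critical Temperature}
\label{sec:exploratory}

This section introduces the backward equation of the problem and then
determines when it can be solved.

\subsection{The exploratory BSDE}

With the entropy weight $\lambda_tX_t^p$, the objective and the value are
\[
  J_\eps(\nu):=\mE\Big[\frac{X_T^p}{p}+\int_0^TX_t^pf_t\,\md t\Big],
  \qquad V_\eps(x):=\sup_{\nu\text{ admissible}}J_\eps(\nu).
\]
For $h\in\mR$ and $Z\in\mR^d$, the Hamiltonian of a policy is
\[
  F_t^\nu(h,Z):=h\Big(r_t+\rho_t^\top w_t-\frac\gamma2|w_t|^2-k_t\Big)
  +w_t^\top Z+f_t.
\]
Whenever $h>0$ we write $z:=Z/h$, with matching superscripts. Let
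\[
  \varphi_t(z):=\max_{w\in\cC_t}
  \Big\{(\rho_t+z)^\top w-\frac\gamma2|w|^2\Big\}.
\]
The maximizer $\sw_t(z)=\sigma_t^\top\mathsf a_t(z)$ is the projection of
$(\rho_t+z)/\gamma$ onto $\cC_t$. Thus $\mathsf a_t(z)$ solves a quadratic
program over $\cK$. For $h,\lambda>0$ define the Gibbs density
\[
  \eta_{h,\lambda}(c):=\frac1{\cZ(h,\lambda)}
  \exp\Big\{\frac1\lambda\Big(\frac{c^p}{p}-hc\Big)\Big\},\qquad c>0,
\]
where $\cZ(h,\lambda)$ is the normalizing constant. Set
\[
  g_t^\eps(h):=\frac{\lambda_t}2
  \log\frac{(2\pi\lambda_t)^m}{(\gamma h)^m\det\Sigma_t}
  +\lambda_t\log\cZ(h,\lambda_t)\quad(\eps>0),
  \qquad g^0(h):=\frac\gamma p\,h^{-p/\gamma},
\]
and
\[
  G_t(h,Z):=h\big(r_t+\varphi_t(z)\big)+g_t^\eps(h).
\]
By Lemma~\ref{lem:entropy}, $G$ is the maximum of $F^\nu$. For $\eps>0$ the
unique maximizer is the \emph{greedy pair}
\begin{equation}\label{eq:greedy}
  \nu[h,Z]:=\Big(\N\Big(\mathsf a_t(z),
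  \frac{\lambda_t}{\gamma h}\Sigma_t^{-1}\Big),\ \eta_{h,\lambda_t}\Big).
\end{equation}
Its modes are $\mathsf a_t(z)\in\cK$ and $h^{-1/\gamma}$. For $\eps=0$,
$\nu[h,Z]$ denotes the pair of point masses at these two points. The
exploratory BSDE is
\begin{equation}\label{eq:bsde}
  \md h_t=-p\,G_t(h_t,Z_t)\,\md t+Z_t^\top\md W_t,\qquad h_T=1.
\end{equation}
Solutions of backward equations are always $\mF$-adapted, with pathwise
integrable drift and pathwise square-integrable $Z$. We call a solution
\emph{nondegenerate} if $h>0$ and $\log h$ is bounded.

\begin{definition}\label{def:classes}
A policy is \emph{scale invariant} if it is $\mF$-progressive. It is
\emph{tame} if in addition $k$, $\tilde c$, $\lambda\cH(\pi)$ and
$\lambda\cH(\eta)$ are bounded. A tame policy at a positive temperature is
\emph{simple} if $\int_0^T(|w_t|^2+|\rho_t^\top w_t|)\,\md t$ is bounded.
\end{definition}

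These classes are the same for all $\eps>0$. For a scale-invariant policy put
\[
  \Gamma_t=\Gamma_t^\nu:=(S_t^w)^pN_t,\qquad
  N_t:=\exp\Big(-p\int_0^tk_s\,\md s\Big).
\]
Then $\md\Gamma/\Gamma=p(r+\rho^\top w-\gamma|w|^2/2-k)\,\md t+pw^\top\md W$.
If $\nu$ is tame, integrating out $\widetilde W$ gives
$\mE[X_t^p\mid\mathcal F_T]=x^p\Gamma_t$. If moreover $\Gamma$ is of class
(D), then $\nu$ is admissible and $J_\eps(\nu)=h_0^\nu x^p/p$, where
\begin{equation}\label{eq:hnu}
  h_t^\nu:=\frac1{\Gamma_t}\,
  \mE_t\Big[\Gamma_T+p\int_t^T\Gamma_sf_s\,\md s\Big].
\end{equation}
By martingale representation, $h^\nu$ and some $Z^\nu$ solve the policy
evaluation equation
\begin{equation}\label{eq:linear}
  \md h_t=-p\,F_t^\nu(h_t,Z_t)\,\md t+Z_t^\top\md W_t,\qquad h_T=1.
\end{equation}
For a simple policy, $\cE(pw)$ is a martingale and $\Gamma/\cE(pw)$ lies
between positive constants. Hence $\Gamma$ is of class (D) and $h^\nu$ is
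bounded.

\subsection{Well-posedness and verification}

Let $\gamma>1$. For a simple policy, \eqref{eq:hnu} splits as
$h^\nu=A^\nu-\eps B^\nu$, where
\[
  A_t^\nu:=\frac1{\Gamma_t}\mE_t\Big[\Gamma_T
  +\int_t^T\Gamma_s\tilde c_s\,\md s\Big]>0,
  \qquad
  B_t^\nu:=\frac{\gamma-1}{\Gamma_t}
  \mE_t\int_t^T\Gamma_s\bar\lambda_sH_s\,\md s.
\]
These are the utility and entropy parts of the payoff, and neither depends on
$\eps$. The \emph{critical temperature} is
\begin{equation}\label{eq:critical}
  \eps_*:=\sup\{\eps\ge0:\ \eps B^\nu\le A^\nu
  \text{ on $[0,T]$ a.s., for every simple }\nu\}.
\end{equation}
For $\gamma<1$ we put $\eps_*:=\infty$. The following is our main result.

\begin{theorem}\label{thm:main}
Let $\eps\ge0$.
\begin{enumerate}
\item[(i)] \emph{Solvability.} Equation \eqref{eq:bsde} has a nondegenerate
solution if and only if Condition \textup{(M)} holds and $\eps<\eps_*$. There
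is at most one such solution.

\item[(ii)] \emph{Verification.} If $(h,Z)$ is this solution, then
$V_\eps(x)=h_0x^p/p$. The policy $\nu^*=(\pi^*,\eta^*):=\nu[h,Z]$ is
admissible and optimal, and every optimal policy equals it
$\md t\otimes\md\mP$-a.e.

\item[(iii)] \emph{The threshold.} Let $\gamma>1$. Then $\eps_*<\infty$, and
$V_\eps(x)=+\infty$ for every $\eps>\eps_*$. Under \textup{(M)} we have
$\eps_*>0$ and $-\infty<V_{\eps_*}(x)\le0$. Thus, under \textup{(M)}, the
value is finite if and only if $\eps\le\eps_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:exploratory}.
\end{proof}

For constant coefficients the threshold reduces to one integral. The lifetime
criterion below is the counterpart, with consumption, several assets and
constraints, of the one in \citet{CG2025}. Part~(ii) describes the critical
case.

\begin{proposition}\label{prop:constant}
Let $\gamma>1$, let $r,e,\sigma$ be constant, and let $\bar\lambda\equiv1$.
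For $\eps>0$ write $\mathfrak G_\eps(h):=G(h,0)$ and
\[
  T_*(\eps):=
  \begin{cases}
  \displaystyle\int_0^1\frac{\md h}{(\gamma-1)\mathfrak G_\eps(h)},
  &\text{if }\mathfrak G_\eps>0\text{ on }(0,1],\\[0.8em]
  \infty,&\text{otherwise}.
  \end{cases}
\]
\begin{enumerate}
\item[(i)] $\eps<\eps_*$ if and only if $T<T_*(\eps)$.
\item[(ii)] $\eps=\eps_*$ if and only if $T=T_*(\eps)$. In this case
$V_\eps(x)=0$ and no optimal policy exists.
\item[(iii)] $V_\eps(x)=+\infty$ if and only if $T>T_*(\eps)$.
\end{enumerate}
In each case the value is unchanged if the policy densities are required to be
deterministic functions of time.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:exploratory}.
\end{proof}

With random coefficients, lowering the temperature need not restore
well-posedness.

\begin{proposition}\label{prop:zero}
Let $\gamma>1$, and suppose that for some $0\le t_0<t_1<T$,
\begin{equation}\label{eq:unbounded}
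  \essinf\,\mE_{t_0}\exp\Big(-\int_{t_1}^T\kappa_s\,\md s\Big)=0.
\end{equation}
Then $\eps_*=0$, and hence $V_\eps(x)=+\infty$ for every $\eps>0$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:exploratory}.
\end{proof}

\begin{remark}
Consider the model of \citet{KO1996} without short sales: $m=1$,
$\cK=\mR_+$, $\sigma$ is constant, and $e$ is an Ornstein--Uhlenbeck process
with nonzero volatility. Here $\kappa=(e^+)^2/\Sigma$. For $t_0>0$, the
conditional expectation in \eqref{eq:unbounded} is a function of the Gaussian
variable $e_{t_0}$ that tends to zero at $+\infty$. For $\gamma>1$ the value is
therefore infinite at every positive temperature and on every horizon,
although $V_0$ is finite. So Condition (M) cannot be dropped from the
assertion $\eps_*>0$.
\end{remark}

\section{Modal Deployment in the Classical Constrained Problem}
\label{sec:modal}

Assume (M). At $\eps=0$ the optimal policy of Theorem~\ref{thm:main} consists
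of point masses, so it solves the classical problem in which the portfolio
itself must lie in $\cK$. Denote the corresponding solution of \eqref{eq:bsde}
by $(h^\cl,Z^\cl)$, and the solution at temperature $\eps\in(0,\eps_*)$ by
$(h^\eps,Z^\eps)$. Let $\widehat\nu^\eps$ be the nonrandomized policy that
plays the modes $\mathsf a(z^\eps)$ and $(h^\eps)^{-1/\gamma}$.

For deterministic coefficients and $\bar\lambda$ we have $z^\eps=0$, and the
portfolio mode is the classical optimal portfolio, as in \citet{LYYZ2026}. In
general the temperature enters through the hedging term $z^\eps$. The next
result measures its effect.

\begin{theorem}\label{thm:modal}
Assume \textup{(M)} and put $\delta_\eps:=\eps|\log\eps|$. There are
$\eps_0>0$ and $C\ge1$ such that the following hold for $0<\eps\le\eps_0$.
\begin{enumerate}
\item[(i)] \emph{Value bias.} Almost surely, for all $t$,
\[
  C^{-1}\delta_\eps(T-t)\le\frac{h_t^\cl-h_t^\eps}{p}\le C\delta_\eps(T-t).
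\]
\item[(ii)] \emph{Mode bias.} We have
\[
  \|\sw(z^\eps)-\sw(z^\cl)\|_{\BMO}
  +\|(h^\eps)^{-1/\gamma}-(h^\cl)^{-1/\gamma}\|_\infty\le C\delta_\eps.
\]
\item[(iii)] \emph{Deployment loss.} The policy $\widehat\nu^\eps$ is
admissible at zero temperature, and
\[
  C^{-1}x^p\delta_\eps^2\le V_0(x)-J_0(\widehat\nu^\eps)
  \le Cx^p\delta_\eps^2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:modal}.
\end{proof}

\section{Convergence of Constrained Policy Iteration}\label{sec:pi}

Let $\nu^0$ be a scale-invariant policy for which \eqref{eq:linear} has a
nondegenerate solution $(h^0,Z^0)$. For constant coefficients this covers the
initial policies allowed by \citet{LYYZ2026}. Policy iteration alternates the
greedy update \eqref{eq:greedy} with the evaluation \eqref{eq:hnu}:
\begin{equation}\label{eq:iteration}
  \nu^{n+1}=(\pi^{n+1},\eta^{n+1}):=\nu[h^n,Z^n],\qquad
  (h^{n+1},Z^{n+1}):=(h^{\nu^{n+1}},Z^{\nu^{n+1}}).
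\end{equation}

\begin{theorem}\label{thm:pi}
Assume \textup{(M)}, let $0\le\eps\le\eps_1<\eps_*$, and let
$\|\log h^0\|_\infty\le K$. Then \eqref{eq:iteration} is well defined, every
$\nu^n$ with $n\ge1$ is admissible, and $h^n/p$ is nondecreasing in $n$. Let
$(h,Z)$ be the nondegenerate solution of \eqref{eq:bsde}. There are
$C,\alpha>0$, depending only on the model, $K$ and $\eps_1$, with the
following properties.
\begin{enumerate}
\item[(i)] \emph{Values.} For $n\ge0$,
\begin{equation}\label{eq:rate}
  \|h^n-h\|_\infty+\|z^n-z\|_{\BMO}\le C\exp(-\alpha2^n).
\end{equation}
\item[(ii)] \emph{Modes.} Let $(a^n,c^n)$ and $(a^*,c^*)$ be the modes of
$\nu^n$ and $\nu^*$. For $n\ge1$,
\[
  \|\sigma^\top(a^n-a^*)\|_{\BMO}+\|c^n-c^*\|_\infty
  \le C\exp(-\alpha2^{n-1}).
\]
\item[(iii)] \emph{Densities.} For $\eps>0$ and $n\ge1$,
\[
  \|\KL(\pi^n\Vert\pi^*)\|_*+\|\KL(\eta^n\Vert\eta^*)\|_\infty
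  \le\frac C\eps\exp(-\alpha2^n).
\]
\item[(iv)] \emph{Sharpness.} Suppose that $r,e,\sigma,\bar\lambda$ and $h^0$
are deterministic. Then $z^n=z=0$, and \textup{(iii)} holds with
$\|\cdot\|_\infty$ in both terms. Unless $h^0=h$, there is $\alpha'<\infty$
with $\|h^n-h\|_\infty\ge\exp(-\alpha'2^n)$ for all $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:pi}.
\end{proof}

\begin{remark}
By Pinsker's inequality, the deterministic case contains the CRRA convergence
theorem of \citet{LYYZ2026}. In general, \eqref{eq:rate} gives accuracy
$\delta$ after $\log_2\log(1/\delta)+O(1)$ steps, uniformly down to and
including zero temperature. The model enters $C$ and $\alpha$ only through
$\gamma,T,m,\Lambda,\eps_*$ and the bounds on $r$, $\log\det\Sigma$ and
$\log\bar\lambda$. There is no further dependence on the number $d$ of risk
factors or on the set $\cK$.
\end{remark}

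\appendix

\section{Pointwise maximization of the Hamiltonian}\label{app:pointwise}

In the appendices, $C$ is a positive constant that may change from line to
line. It depends only on $\gamma,T,m$, the bounds on $r$, $\log\det\Sigma$ and
$\log\bar\lambda$, and on $K,\eps_1,\eps_*,\Lambda$ where these occur in the
hypotheses. We write $\asymp$ for two-sided bounds with such constants, and we
often omit the time index.

\begin{lemma}\label{lem:mean}
For $w\in\cC_t$ and $z,z'\in\mR^d$,
\begin{gather}
  (\rho-\widehat w)^\top(w-\widehat w)\le0,\qquad
  |\widehat w|^2\le\rho^\top\widehat w\le\kappa,\label{eq:A1}\\
  (\rho+z)^\top w-\tfrac\gamma2|w|^2
  \le C\kappa+\tfrac2\gamma|z|^2-\tfrac\gamma4|w|^2,\label{eq:A2}\\
  (\rho+z)^\top w-\tfrac\gamma2|w|^2
  \le\varphi(z)-\tfrac\gamma2|w-\sw(z)|^2,\label{eq:A3}\\
  0\le\varphi(z')-\varphi(z)-\sw(z)^\top(z'-z)
  \le\tfrac1{2\gamma}|z'-z|^2,\label{eq:A4}\\
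  \tfrac\gamma2|\sw(z)|^2\le\varphi(z)\le C(\kappa+|z|^2),\qquad
  |\sw(z)-\sw(z')|\le|z-z'|/\gamma.\label{eq:A5}
\end{gather}
\end{lemma}

\begin{proof}
The first inequality in \eqref{eq:A1} characterizes the projection. The others
follow by taking $w=0$ and using
$\kappa=2\rho^\top\widehat w-|\widehat w|^2$. For
$\delta=\min\{1,\gamma/4\}$ we have $\delta w\in\cC_t$, so \eqref{eq:kappa}
gives $\rho^\top w\le\kappa/(2\delta)+\gamma|w|^2/8$. Adding
$z^\top w\le2|z|^2/\gamma+\gamma|w|^2/8$ proves \eqref{eq:A2}. Inequality
\eqref{eq:A3} is strong concavity at the maximizer. The lower bound in
\eqref{eq:A4} comes from testing $\varphi(z')$ at $\sw(z)$. For the upper
bound, add $(z'-z)^\top w$ to \eqref{eq:A3} and maximize over $w$. Finally,
\eqref{eq:A5} follows from \eqref{eq:A3} at $w=0$, from \eqref{eq:A2}, and
from the contraction property of projections.
\end{proof}

Part (i) of the next lemma adapts the gap identity of
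\citet[Lemma~A.1]{LYYZ2026}, and the proof of part (iii) uses their rescaling
of the Gibbs density.

\begin{lemma}\label{lem:entropy}
\emph{(i)} For $h>0$ and every policy, $f-hk\le g^\eps(h)$ and
$F^\nu(h,Z)\le G(h,Z)$. Equality holds in the latter exactly when
$\nu=\nu[h,Z]$. If $\eps>0$ and $(\pi',\eta')=\nu[h,Z]$, then
\begin{equation}\label{eq:gapKL}
  G(h,Z)-F^\nu(h,Z)\ge\lambda\KL(\pi\Vert\pi')+\lambda\KL(\eta\Vert\eta').
\end{equation}

\emph{(ii)} If $\eps>0$, every policy satisfies $H\le C+C\log(1+k)$.

\emph{(iii)} Let $0\le\eps\le\eps_1<\infty$ and $|\log h|,|\log h'|\le K$.
For the pair $\nu[h,Z]$, the quantities $k$, $\tilde c$, $\lambda|\cH(\pi)|$
and $\lambda|\cH(\eta)|$ are at most $C$. Moreover,
\begin{gather}
  \big|g^\eps(h)-g^0(h)-\tfrac{m+1}2\lambda\log\lambda\big|\le C\lambda,
  \label{eq:expansion}\\
  b_\eps|h'-h|^2\le G(h',Z')-F^{\nu[h,Z]}(h',Z')
  \le C\big(|h'-h|^2+|z'-z|^2\big),\label{eq:newton}
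\end{gather}
where only the constant $b_\eps>0$ may depend on $\eps$.
\end{lemma}

\begin{proof}
(i) We have
\[
  G-F^\nu=h\Big[\varphi(z)-(\rho+z)^\top w+\frac\gamma2|w|^2\Big]
  +\big[g^\eps(h)+hk-f\big].
\]
By \eqref{eq:A3}, the first term is at least $\gamma h|w-\sw(z)|^2/2$. For
$\eps=0$ the second term equals
$\gamma hq/2+\int(g^0(h)-c^p/p+hc)\,\eta(\md c)$. The integrand is nonnegative
and vanishes only at $c=h^{-1/\gamma}$, which proves the claim. For $\eps>0$,
let $\tilde\pi$ be the Gaussian law with the mean of $\pi$ and the covariance
of $\pi'$. Writing out the log-densities gives
\begin{align*}
  g^\eps(h)+hk-f&=\lambda\KL(\pi\Vert\tilde\pi)+\lambda\KL(\eta\Vert\eta'),\\
  \lambda\KL(\pi\Vert\pi')&=\lambda\KL(\pi\Vert\tilde\pi)
  +\frac{\gamma h}2|w-\sw(z)|^2,
\end{align*}
and the claims follow.

(ii) The maximum entropy properties of the Gaussian and exponential laws give
\begin{equation}\label{eq:maxent}
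  \cH(\pi)\le\frac m2\Big(1+\log\frac{2\pi q}m\Big)-\frac12\log\det\Sigma,
  \qquad \cH(\eta)\le1+\log\bar c.
\end{equation}
The first bound is an equality for $\pi=\N(a,q\Sigma^{-1}/m)$.

(iii) The bounds on the greedy pair are immediate for $\eps=0$, so let
$\eps>0$. The Gaussian law has $q=m\lambda/(\gamma h)$ and entropy
$\frac m2\log\lambda+O(1)$. Under $\eta_{h,\lambda}$, the variable
$y=h^{1/\gamma}c$ has density $\exp(-\chi(y)/\tau)/I(\tau)$, where
\[
  \chi(y):=y-1-\frac{y^p-1}p,\qquad\tau:=\lambda h^{p/\gamma}\le C,
  \qquad\cZ(h,\lambda)=h^{-1/\gamma}\exp\big(g^0(h)/\lambda\big)I(\tau).
\]
On $[1/2,2]$ we have $\chi\asymp(y-1)^2$. Outside this interval,
$\chi\ge(1+y+y^p)/C$, so the integral of $(1+\chi)^2\exp(-\chi/\tau)$ over the
outside is at most $C\exp(-1/(C\tau))$. Hence $I(\tau)\asymp\sqrt\tau$, and the
means of $(y-1)^2$ and of $\chi(y)$ are at most $C\tau$. It follows that
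$\bar c+\tilde c\le C$, that $\operatorname{Var}(c)\le C\lambda$, and that
$\cH(\eta_{h,\lambda})=\frac12\log\lambda+O(1)$. The formula for $\cZ$ gives
\eqref{eq:expansion}. Differentiating under the integral, we also obtain
\[
  (g^\eps)''(h)=\frac{m\lambda}{2h^2}+\frac{\operatorname{Var}(c)}\lambda
  \quad(\eps>0),\qquad (g^0)''(h)=\frac1\gamma h^{-1-1/\gamma}.
\]
Thus $2b_\eps\le(g^\eps)''\le C$ on $\{|\log h|\le K\}$ for
$0\le\eps\le\eps_1$.

For the pair $\nu[h,Z]$, part (i) shows that $h'\mapsto f-h'k$ is the tangent
to $g^\eps$ at $h$. The middle expression in \eqref{eq:newton} therefore
equals
\[
  h'\big[\varphi(z')-\varphi(z)-\sw(z)^\top(z'-z)\big]
  +\big[g^\eps(h')-g^\eps(h)-(g^\eps)'(h)(h'-h)\big].
\]
Now use \eqref{eq:A4} and Taylor's theorem.
\end{proof}

\section{Fixed-policy estimates and the Newton sequence}\label{app:estimates}

We use the following form of the reverse H\"older inequality
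\citep[Theorems~2.3 and~3.1]{Kazamaki1994}. For every $K$ there are an integer
$j\ge2$ and a constant $C$, depending only on $K$, with this property. If a
continuous martingale has BMO norm at most $K$, then its stochastic
exponential $\cE$ is a uniformly integrable martingale and
$\mE_t[(\cE_T/\cE_t)^{j/(j-1)}]\le C$ for all $t$.

\begin{lemma}\label{lem:potential}
Let $\|\theta\|_{\BMO}\le K$ and $\md\mQ=\cE(\theta)_T\,\md\mP$. For an
$\mF$-progressive $R\ge0$, put $U_t:=\mE_t\int_t^TR_s\,\md s$ and
$U_t^\mQ:=\mE_t^\mQ\int_t^TR_s\,\md s$. There are $C$ and $\beta\in(0,1)$,
depending only on $K$, such that if one of $U,U^\mQ$ is bounded, then so is the
other, and
\[
  U_t^\mQ\le CU_t^\beta\|U\|_\infty^{1-\beta},\qquad
  U_t\le C(U_t^\mQ)^\beta\|U^\mQ\|_\infty^{1-\beta}.
\]
\end{lemma}

\begin{proof}
Suppose that $U$ is bounded. From
$(\int_t^TR)^j=j\int_t^TR_s(\int_s^TR)^{j-1}\,\md s$ and induction we get the
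energy inequality
\[
  \mE_t\Big[\Big(\int_t^TR_s\,\md s\Big)^j\Big]
  \le j!\,\|U\|_\infty^{j-1}U_t.
\]
H\"older's inequality and the reverse H\"older inequality give the first bound
with $\beta=1/j$. Applied to $R=|\theta|^2$, this bound shows that
$\int\theta^\top\md W^\mQ$ has BMO norm at most $C$ under $\mQ$, where
$W^\mQ:=W-\int\theta\,\md t$. The density of $\mP$ with respect to $\mQ$ is
the stochastic exponential of $-\int\theta^\top\md W^\mQ$. The same argument
with the measures exchanged thus gives the second bound whenever $U^\mQ$ is
bounded. Both bounds remain true when $\beta$ is decreased, so we may use a
common exponent.
\end{proof}

\begin{lemma}\label{lem:apriori}
Assume \textup{(M)}.
\begin{enumerate}
\item[(i)] $\|\kappa\|_*\le C$.
\item[(ii)] If $\gamma>1$, then $\eps_*>0$, and $X^p$ is of class
\textup{(D)} for every admissible policy.
\item[(iii)] Let $0\le\eps\le\eps_1<\eps_*$, and let $\nu$ be tame with
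$\Gamma$ of class \textup{(D)}. Then $h^\nu\ge1/C$ if $\gamma>1$, and
$h^\nu\le C$ if $\gamma<1$. The constant does not depend on $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The case $\gamma>1$.} Part (i) is (M). Let $\widehat S:=S^{\widehat w}$.
For any policy, $X/\widehat S$ has relative drift
$(\rho-\widehat w)^\top(w-\widehat w)-\bar c\le0$, so it is a positive
supermartingale. Let $\tau\le T$ be a $\mG$-stopping time and
$Y:=(X_T/X_\tau)/(\widehat S_T/\widehat S_\tau)$. Then
$\mE[Y\mid\mathcal G_\tau]\le1$ and, since $p<0$,
\[
  (X_T/X_\tau)^p\ge\exp\big\{p(Y-1)+p\log(\widehat S_T/\widehat S_\tau)\big\}.
\]
The process $\log\widehat S$ has drift $r+\kappa/2$, and its martingale part
is square integrable by \eqref{eq:A1}. Since $\mF$-martingales are
$\mG$-martingales,
$\mE[\int_\tau^T\kappa\,\md s\mid\mathcal G_\tau]\le\Lambda$. Jensen's
inequality gives
\begin{equation}\label{eq:ell}
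  \mE[X_T^p\mid\mathcal G_\tau]\ge\ell X_\tau^p,\qquad
  \ell:=\exp\{p(T\|r\|_\infty+\Lambda/2)\}.
\end{equation}
Thus $X^p$ is of class (D) whenever $X_T^p$ is integrable. The same argument
gives $\mE_s[(S_T^w)^p]\ge\ell(S_s^w)^p$. As $N$ is nondecreasing, we also get
$\mE_t\Gamma_T\ge\ell\Gamma_t$ for every scale-invariant policy. This proves
(iii) for $\eps=0$, because then $pf\ge0$.

Let $\nu$ be simple. By Lemma~\ref{lem:entropy}(ii) and
$\md N=|p|kN\,\md s$,
\begin{align*}
  \Gamma_tB_t^\nu
  &\le C\,\mE_t\int_t^T(S_s^w)^p\,(N_s\,\md s+\md N_s)
  \le\frac C\ell\,\mE_t\Big[(S_T^w)^p\int_t^T(N_s\,\md s+\md N_s)\Big]\\
  &\le\frac{C(1+T)}\ell\,\mE_t\Gamma_T
  \le\frac{C(1+T)}\ell\,\Gamma_tA_t^\nu.
\end{align*}
Hence $\eps_*\ge\ell/(C(1+T))>0$. For $0<\eps\le\eps_1$, definition
\eqref{eq:critical} gives $\eps B^\nu\le(\eps_1/\eps_*)A^\nu$, and so
\begin{equation}\label{eq:lower}
  h^\nu\ge(1-\eps_1/\eps_*)A^\nu\ge(1-\eps_1/\eps_*)\,\ell.
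\end{equation}

Now let $\nu$ be as in (iii), with $\eps>0$. Let $\tau_j$ be the first time at
which $\int_0^t(|w|^2+|\rho^\top w|)\,\md s$ reaches $j$, capped at $T$.
Translating $\pi$ to have mean zero after $\tau_j$ gives a simple policy with
the same $f$. Its weight $\Gamma^j$ equals $\Gamma$ for all large $j$, almost
surely. Also $\Gamma_s^j/\Gamma_{s\wedge\tau_j}$ is bounded uniformly in $j$
and $s$, so the family $(\Gamma_s^j)_{j,s}$ is uniformly integrable. We may
thus pass to the limit in \eqref{eq:hnu}, and the lower bound
$(1-\eps_1/\eps_*)\ell$ carries over to $h^\nu$.

\smallskip
\noindent\emph{The case $\gamma<1$.} Apply (M) to $\widehat w$, set to zero
after the time $\tau_j$ at which $\int_0^t\kappa\,\md s$ reaches $j$. Jensen's
inequality gives
\[
  p\,\mE_t\int_t^T\Big(r_s+\frac{\kappa_s}2\mathbf 1_{\{s\le\tau_j\}}\Big)\md s
  \le\log\Lambda.
\]
Letting $j\to\infty$ proves (i).

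For (iii), apply (M) to $w\mathbf 1_{[0,\tau]}$. This gives
$\mE_t[(S_\tau^w)^p]\le C(S_t^w)^p$ for every $\mF$-stopping time $\tau$ with
values in $[t,T]$. Now $N$ is nonincreasing, so $\mE_t\Gamma_s\le C\Gamma_t$
for $s\ge t$. With $\tau_u:=\inf\{s\ge t:N_s\le uN_t\}$, a change of variables
gives
\[
  p\,\mE_t\int_t^T\Gamma_sk_s\,\md s
  =\mE_t\int_t^T(S_s^w)^p\,(-\md N_s)
  =N_t\int_0^1\mE_t\big[(S_{\tau_u}^w)^p\mathbf 1_{\{\tau_u\le T\}}\big]\md u
  \le C\Gamma_t.
\]
Since $\tilde c\le1+\bar c$, Lemma~\ref{lem:entropy}(ii) yields
$f\le C(1+k)$. Inserting these bounds in \eqref{eq:hnu} proves $h^\nu\le C$.
\end{proof}

For a tame policy we define the weighted potential
\[
  \cU_t^\nu[R]:=\frac1{\Gamma_t^\nu}\,\mE_t\int_t^T\Gamma_s^\nu R_s\,\md s.
\]

\begin{lemma}\label{lem:comparison}
Let $\nu$ be tame with $\Gamma$ of class \textup{(D)}. Suppose that $h$ is
bounded and that
\begin{equation}\label{eq:residual}
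  \md h_t=-p\big[F_t^\nu(h_t,Z_t)-R_t\big]\md t+Z_t^\top\md W_t,\qquad h_T=1.
\end{equation}
If one of $\cU_0^\nu[R^+]$ and $\cU_0^\nu[R^-]$ is finite, then both are, and
$(h^\nu-h)/p=\cU^\nu[R]$.
\end{lemma}

\begin{proof}
It\^o's formula gives
\begin{equation}\label{eq:product}
  \md(\Gamma h)=p\Gamma(R-f)\,\md t+\Gamma(Z+phw)^\top\md W.
\end{equation}
Localize and take expectations. The process $\Gamma h$ is of class (D) and
$\Gamma f$ is integrable, so monotone convergence shows that both potentials
are finite. Hence $\Gamma h+p\int\Gamma(f-R)\,\md s$ is a martingale, and the
identity follows from \eqref{eq:hnu}.
\end{proof}

We call $R$ in \eqref{eq:residual} the \emph{residual} of $h$ relative to
$\nu$. Formula \eqref{eq:product} needs no integrability assumption. When
$h>0$ it can be written as
\begin{equation}\label{eq:multiplicative}
  \Gamma_th_t=h_0\exp\Big(p\int_0^t\frac{R_s-f_s}{h_s}\,\md s\Big)
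  \cE(z+pw)_t.
\end{equation}
We say that $\nu$ is \emph{$K$-regular} if it is tame, with the bounds in
Definition~\ref{def:classes} at most $K$, and \eqref{eq:linear} has a solution
with $|\log h|\le K$.

\begin{lemma}\label{lem:regular}
Assume \textup{(M)} and $0\le\eps\le\eps_1<\infty$.
\begin{enumerate}
\item[(i)] If $\nu$ is scale invariant and $(h,Z)$ solves \eqref{eq:linear}
with $|\log h|\le K$, then $\|w\|_{\BMO}+\|z\|_{\BMO}\le C$.
\item[(ii)] If $\nu$ is $K$-regular, then $\Gamma$ is of class \textup{(D)}
and this solution is $(h^\nu,Z^\nu)$. Moreover $\cU_t^\nu[1]\asymp T-t$, and
Lemma~\ref{lem:potential} holds with $\cU^\nu[R]$ in place of $U^\mQ$, with
constants that do not depend on $\nu$. In particular,
$\|\cU^\nu[R]\|_\infty\asymp\|R\|_*$ for $R\ge0$.
\item[(iii)] If $\nu$ is $K$-regular and $(h,Z)$ satisfies \eqref{eq:residual}
with $|\log h|\le K$, then
\[
  \|h^\nu-h\|_\infty+\|z^\nu-z\|_{\BMO}\le C\|R\|_*.
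\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:A2} and $f-hk\le g^\eps(h)\le C$,
\[
  F^\nu(h,Z)/h\le C(1+\kappa)+\tfrac2\gamma|z|^2-\tfrac\gamma4|w|^2.
\]
Choose a real $\mu$ with $\mu p>0$ and $\mu(\mu-1)/2-2\mu p/\gamma\ge1$. The
drift of the bounded process $(h_t)^\mu$ is
\[
  (h_t)^\mu\Big[-\mu p\frac{F^\nu}h+\frac{\mu(\mu-1)}2|z|^2\Big]
  \ge\frac1C\big(|w|^2+|z|^2\big)-C(1+\kappa).
\]
Localization and Lemma~\ref{lem:apriori}(i) give the claim.

(ii) Put $\theta:=z+pw$ and $\md\mQ:=\cE(\theta)_T\,\md\mP$. By (i),
$\|\theta\|_{\BMO}\le C$. By \eqref{eq:multiplicative} with $R=0$,
$\Gamma\asymp\cE(\theta)$. Hence $\Gamma$ is of class (D), and
$\cU^\nu[R]\asymp U^\mQ$ for $R\ge0$. Lemma~\ref{lem:comparison} gives
$h=h^\nu$, and Lemma~\ref{lem:potential} gives the rest.

(iii) We may assume that $\|R\|_*<\infty$. Lemma~\ref{lem:comparison} and (ii)
give the bound on $h^\nu-h$. Let $\mQ$ be as in (ii), with
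$\theta=z^\nu+pw$, and put $v:=h/h^\nu$. Then $v\asymp1$ and
$\|v-1\|_\infty\le C\|R\|_*$. Applying \eqref{eq:product} to both $h$ and
$h^\nu$, we find
\[
  \md v=\frac p{h^\nu}\big[R+f(v-1)\big]\md t+v\,(z-z^\nu)^\top\md W^\mQ.
\]
It\^o's formula for $(v-1)^2$, localization and Lemma~\ref{lem:potential}
yield
\[
  \mE_t^\mQ\int_t^Tv^2|z-z^\nu|^2\,\md s
  \le C\|v-1\|_\infty\big(\|v-1\|_\infty+\|R\|_*\big)\le C\|R\|_*^2.
\]
A second application of Lemma~\ref{lem:potential} transfers this bound to
$\mP$.
\end{proof}

The next proposition is the core of the paper. It does not assume that
\eqref{eq:bsde} is solvable.

\begin{proposition}\label{prop:newton}
Under the hypotheses of Theorem~\ref{thm:pi}, the iteration
\eqref{eq:iteration} is well defined and $h^n/p$ is nondecreasing. There is
$K'$ such that every $\nu^n$, $n\ge1$, is $K'$-regular. Moreover,
\eqref{eq:bsde} has a solution with $|\log h|\le K'$ for which \eqref{eq:rate}
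holds. The constants $K',C,\alpha$ do not depend on $\eps\in[0,\eps_1]$.
\end{proposition}

\begin{proof}
\emph{Step 1: the iterates are uniformly regular.}
Suppose that $(h^n,Z^n)$ is a nondegenerate solution of \eqref{eq:linear} for
$\nu^n$. By Lemma~\ref{lem:entropy}(iii), $\nu^{n+1}$ is tame. By
Lemma~\ref{lem:regular}(i), \eqref{eq:A5} and Lemma~\ref{lem:apriori}(i), the
process $\vartheta:=z^n+p\,\sw(z^n)$ has finite BMO norm. The residual of
$h^n$ relative to $\nu^{n+1}$ is
\[
  R^n:=G(h^n,Z^n)-F^{\nu^n}(h^n,Z^n)\ge0.
\]
Let $\Gamma$ be the weight of $\nu^{n+1}$, and apply
\eqref{eq:multiplicative} to $h^n$. If $p<0$, then $\Gamma$ is at most a
constant times the martingale $\cE(\vartheta)$. If $p>0$, then
$\Gamma_T/\Gamma_\tau$ is at least a positive constant times
$\cE(\vartheta)_T/\cE(\vartheta)_\tau$ for all stopping times $\tau$. So
$\Gamma_\tau$ is at most a constant times $\mE_\tau\Gamma_T$, while
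$\mE\Gamma_T\le\Lambda$ by (M). In both cases $\Gamma$ is of class (D). Thus
$h^{n+1}$ is defined, and Lemma~\ref{lem:comparison} gives
\begin{equation}\label{eq:increment}
  \Delta^n:=\frac{h^{n+1}-h^n}p=\cU^{\nu^{n+1}}[R^n]\ge0.
\end{equation}
By Lemma~\ref{lem:apriori}(iii), we have $1/C\le h^{n+1}\le h^n$ if $p<0$, and
$h^n\le h^{n+1}\le C$ if $p>0$. Induction shows that $\log h^n$ is bounded
uniformly in $n$. Lemma~\ref{lem:entropy}(iii) then provides $K'$.

\smallskip
\noindent\emph{Step 2: the increments tend to zero uniformly.}
Put $U_t^n:=\mE_t\int_t^TR_s^n\,\md s$. Since $\Delta^n\le C$, equation
\eqref{eq:increment} and Lemma~\ref{lem:regular}(ii) give
\begin{equation}\label{eq:residual-bound}
  \|R^n\|_*\asymp\|\Delta^n\|_\infty\le C,\qquad
  U_t^n\le C(\Delta_t^n)^\beta.
\end{equation}
For $j>n$, the residual of $h^n$ relative to $\nu^j$ is
$F^{\nu^j}(h^n,Z^n)-F^{\nu^n}(h^n,Z^n)$, which is at most $R^n$. By
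Lemmas~\ref{lem:comparison} and~\ref{lem:regular}(ii),
\[
  \frac{h_t^j-h_t^n}p\le\cU_t^{\nu^j}[R^n]\le C(U_t^n)^\beta
  \le C(\Delta_t^n)^{\beta^2}.
\]
Let $j\to\infty$. The remaining improvement $D_t^n:=\sum_{i\ge n}\Delta_t^i$
then satisfies $(D_t^n)^{1/\beta^2}\le C\Delta_t^n$. Since $D_t^n$ is
nonincreasing in $n$,
\[
  (n+1)(D_t^n)^{1/\beta^2}\le C\sum_{i=0}^n\Delta_t^i\le C.
\]
The constants are deterministic and independent of $t$. Hence
\begin{equation}\label{eq:algebraic}
  \|\Delta^n\|_\infty\le C(n+1)^{-\beta^2}.
\end{equation}

\smallskip
\noindent\emph{Step 3: the increments decay quadratically.}
Lemma~\ref{lem:regular}(iii) and \eqref{eq:residual-bound} give
\begin{equation}\label{eq:z-increment}
  \|z^{n+1}-z^n\|_{\BMO}\le C\|\Delta^n\|_\infty.
\end{equation}
By \eqref{eq:newton}, $R^{n+1}\le C(|\Delta^n|^2+|z^{n+1}-z^n|^2)$. Therefore
\[
  \|\Delta^{n+1}\|_\infty\le C\|R^{n+1}\|_*\le C_1\|\Delta^n\|_\infty^2
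\]
for a constant $C_1$. Using \eqref{eq:algebraic}, choose $n_0$, depending only
on the constants, with $C_1\|\Delta^{n_0}\|_\infty\le1/2$. Then
$C_1\|\Delta^n\|_\infty\le2^{-2^{n-n_0}}$ for $n\ge n_0$. Summing this bound
and \eqref{eq:z-increment}, we obtain a uniform limit $h$ of $h^n$ and a BMO
limit $z$ of $z^n$. They satisfy \eqref{eq:rate} with
$\alpha=2^{-n_0}\log2$.

\smallskip
\noindent\emph{Step 4: the limit solves the equation.}
Put $Z:=hz$. We have
\[
  h_t^n=1+p\int_t^T\big[G_s(h_s^n,Z_s^n)-R_s^n\big]\md s
  -\int_t^T(Z_s^n)^\top\md W_s.
\]
With respect to $\md t\otimes\md\mP$, $Z^n\to Z$ in $L^2$ and $R^n\to0$ in
$L^1$. By \eqref{eq:A4} and \eqref{eq:A5}, $\varphi(z)$ is integrable and
\[
  |\varphi(z^n)-\varphi(z)|\le C(\sqrt\kappa+|z|+|z^n|)\,|z^n-z|.
\]
Also $g^\eps$ is Lipschitz on $\{|\log h|\le K'\}$, because $-(g^\eps)'(h)$ is
the value of $k$ for the greedy pair. Thus $G(h^n,Z^n)\to G(h,Z)$ in $L^1$,
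and $(h,Z)$ solves \eqref{eq:bsde}.
\end{proof}

\section{Proofs for Section~\ref{sec:exploratory}}\label{app:exploratory}

We use the reference policy
\[
  \nu^\circ:=\big(\N(0,L\Sigma^{-1}),\ \operatorname{Uniform}[L,2L]\big),
\]
where the constant $L$ is so large that $H\ge1$. It is simple, and its weight
$\Gamma$ lies between positive constants.

\begin{lemma}\label{lem:verification}
Assume \textup{(M)}. Let $(h,Z)$ solve \eqref{eq:bsde}, with $h$ bounded and
positive on $(0,T]$. Then every admissible policy satisfies
\[
  J_\eps(\nu)+\mE\int_0^TX_t^p\,(G_t-F_t^\nu)(h_t,Z_t)\,\md t
  \le\frac{h_0x^p}p.
\]
\end{lemma}

\begin{proof}
By It\^o's formula, $X^ph/p+\int X^p(f+G-F^\nu)\,\md t$ is a local
$\mG$-martingale. Take expectations along a localizing sequence. The term
containing $f$ converges by admissibility, and the term containing
$G-F^\nu\ge0$ by monotone convergence. For $X^ph/p$, use Fatou's lemma if
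$p>0$ and Lemma~\ref{lem:apriori}(ii) if $p<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: existence.}
Assume (M) and $0\le\eps\le\eps_1<\eps_*$. The process $h^{\nu^\circ}$ is
bounded. It is bounded away from zero by Lemma~\ref{lem:apriori}(iii) if
$\gamma>1$, and because $pf\ge0$ if $\gamma<1$. Both bounds are uniform in
$\eps\in[0,\eps_1]$. Proposition~\ref{prop:newton} with $\nu^0=\nu^\circ$
gives a solution for which $\log h$ is bounded uniformly in
$\eps\in[0,\eps_1]$.

\smallskip
\noindent\emph{Step 2: Condition \textup{(M)} is necessary.}
Let $(h,Z)$ be a nondegenerate solution. Then $g^\eps(h)$ is bounded by
\eqref{eq:expansion}. If $\gamma>1$, the drift of the bounded process
$(h_t)^2$ is
\[
  2|p|hG+|Z|^2\ge\frac1C\big(\varphi(z)+|z|^2\big)-C.
\]
Since $\varphi\ge0$, localization gives $\|\varphi(z)+|z|^2\|_*<\infty$.
Testing $\varphi(0)$ at $\widehat w/\gamma$ and using \eqref{eq:A4} and
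\eqref{eq:A5}, we get
\[
  \frac\kappa{2\gamma}\le\varphi(0)
  \le\varphi(z)-\sw(z)^\top z+\frac{|z|^2}{2\gamma}
  \le2\varphi(z)+\frac{|z|^2}\gamma.
\]
Hence (M) holds. If $\gamma<1$, then for any $w$ the drift of $(S^w)^ph$ is at
most $-p(S^w)^pg^\eps(h)\le C(S^w)^ph$. Thus $\exp(-Ct)(S_t^w)^ph_t$ is a
positive supermartingale, which again gives (M).

\smallskip
\noindent\emph{Step 3: verification and uniqueness.}
Let $(h,Z)$ be a nondegenerate solution, so that (M) holds. The policy
$\nu^*=\nu[h,Z]$ is tame, and $(h,Z)$ solves \eqref{eq:linear} for it. By
Lemma~\ref{lem:regular}(ii), $\nu^*$ is admissible and $h=h^{\nu^*}$, so
$J_\eps(\nu^*)=h_0x^p/p$. Lemmas~\ref{lem:verification}
and~\ref{lem:entropy}(i) now prove part (ii). The greedy policies of two
nondegenerate solutions are both optimal, and so they agree. Since
$h=h^{\nu^*}$, the solutions agree as well.

\smallskip
\noindent\emph{Step 4: the threshold.}
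Let $\gamma>1$. Since $B_0^{\nu^\circ}>0$, we have $\eps_*<\infty$. The set in
\eqref{eq:critical} is the interval $[0,\eps_*]$. For $\eps>\eps_*$ there is
thus a simple policy $\nu$ for which the continuous process $h^\nu$ is
negative on a set of positive $\md t\otimes\md\mP$-measure. For $j\ge1$,
define a simple policy $\nu_j$ by replacing $\pi$ with
$\N(a,(q+j)\Sigma^{-1}/m)$ on $\{h^\nu<0\}$. On that set $q$ increases by $j$,
and by \eqref{eq:maxent} the entropy does not decrease. The residual of
$h^\nu$ relative to $\nu_j$ is therefore at least $\gamma j(h^\nu)^-/2$.
Moreover $\Gamma^{\nu_j}\ge\Gamma^\nu$, because $p<0$.
Lemma~\ref{lem:comparison} gives
\begin{equation}\label{eq:blowup}
  J_\eps(\nu_j)\ge J_\eps(\nu)
  +\frac{\gamma jx^p}2\,\mE\int_0^T\Gamma_t^\nu(h_t^\nu)^-\,\md t
  \longrightarrow\infty.
\end{equation}

Under (M), $\eps_*>0$ by Lemma~\ref{lem:apriori}(ii). Admissibility is the
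same at all positive temperatures, and $J_\eps(\nu)$ is affine in $\eps$. By
Steps 1 and 3 it is negative for $0<\eps<\eps_*$. Hence
$-\infty<J_{\eps_*}(\nu^\circ)\le V_{\eps_*}(x)\le0$. This proves part (iii).

\smallskip
\noindent\emph{Step 5: the inequality $\eps<\eps_*$ is necessary.}
Let $(h,Z)$ be a nondegenerate solution. By Steps 2 and 4, only the case
$\gamma>1$, $\eps>0$ needs proof. Let $\nu$ be simple, and put
$\Xi:=(G-F^\nu)(h,Z)\ge0$ and $I:=\mE\int_0^T\Gamma\Xi\,\md t$.
Lemma~\ref{lem:comparison} shows that $I<\infty$ and
$J_\eps(\nu)=x^p(h_0/p-I)$. The constants below do not depend on $\nu$.

Since $f\le\lambda H$, Lemma~\ref{lem:entropy} gives
\[
  \Xi\ge g^\eps(h)+hk-\lambda H\ge k/C-C-C\log(1+k).
\]
So $k$, $H$ and $f$ are all at most $C(1+\Xi)$. The martingale in the proof of
Lemma~\ref{lem:comparison} yields
\[
  \mE[\Gamma_th_t]=h_0+|p|\,\mE\int_0^t\Gamma_s(f_s+\Xi_s)\,\md s
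  \le C\Big(1+I+\int_0^t\mE\Gamma_s\,\md s\Big).
\]
By Gronwall's inequality, $\mE\Gamma_t\le C(1+I)$. For $\delta>0$ we conclude
that
\[
  x^{-p}J_{\eps+\delta}(\nu)
  =\frac{h_0}p-I+\delta\,\mE\int_0^T\Gamma\bar\lambda H\,\md t
  \le\frac{h_0}p-I+C\delta(1+I).
\]
For $\delta=1/C$ this is bounded above over all simple policies. By
\eqref{eq:blowup}, $\eps+\delta\le\eps_*$. This completes part (i).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:constant}]
Condition (M) holds, and the iterates started from $\nu^\circ$ are
deterministic. By Theorem~\ref{thm:main}(i) and its proof, $\eps<\eps_*$ if
and only if
\begin{equation}\label{eq:ode}
  h'(t)=(\gamma-1)\mathfrak G_\eps(h(t)),\qquad h(T)=1,
\end{equation}
has a positive solution on $[0,T]$. The function $\mathfrak G_\eps$ is smooth
and convex. In particular it has an affine lower bound, so the solution cannot
reach $+\infty$ backward in time. If $\mathfrak G_\eps\le0$ at some point of
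$(0,1]$, that point is a lower barrier. Otherwise, separation of variables
shows that the solution reaches zero at time $T-T_*(\eps)$. This proves (i).

The function $\mathfrak G_\eps(h)$ is jointly continuous. Since $\cZ$
decreases in $h$, it tends to $+\infty$ as $h\downarrow0$, locally uniformly
in $\eps>0$. Hence $T_*$ is finite and continuous near any point at which it
is finite. By (i), $T_*(\eps_*)\le T<T_*(\eps)$ for $\eps<\eps_*$. Thus
$T_*(\eps_*)=T$.

Conversely, let $T_*(\eps)=T$. Then \eqref{eq:ode} has an absolutely
continuous solution with $h(0)=0$ and $h>0$ on $(0,T]$.
Lemma~\ref{lem:verification} gives $V_\eps(x)\le0$. So $\eps\le\eps_*$ by
Theorem~\ref{thm:main}(iii), and $\eps=\eps_*$ by (i). The same lemma shows
that a policy with $J_\eps(\nu)=0$ must have $q_t=m\eps/(\gamma h(t))$ almost
everywhere. But $\cZ(h,\eps)\le\eps/h$, so
$\mathfrak G_\eps(h)\le C(1+|\log h|)$ on $(0,1]$, and
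\[
  \int_0^T\frac{\md t}{h(t)}
  =\int_0^1\frac{\md h}{(\gamma-1)h\,\mathfrak G_\eps(h)}=\infty.
\]
This contradicts Definition~\ref{def:policy}, so no policy attains the value
zero. As $\eps\uparrow\eps_*$,
\[
  \int_0^{h_0^\eps}\frac{\md h}{(\gamma-1)\mathfrak G_\eps(h)}
  =T_*(\eps)-T\longrightarrow0,
\]
so that $V_\eps(x)=h_0^\eps x^p/p\to0$. As a supremum of affine functions,
$V_\eps(x)$ is convex in $\eps>0$. Hence $V_{\eps_*}(x)\ge0$, which proves
(ii). Part (iii) follows from (i), (ii) and Theorem~\ref{thm:main}(iii).

For the last assertion, define $\eps_{\det}\ge\eps_*$ by \eqref{eq:critical}
using only deterministic simple policies. For $\eps<\eps_{\det}$, the bound
\eqref{eq:lower} and its extension by truncation hold for deterministic
policies, with $\eps_{\det}$ in place of $\eps_*$. Proposition~\ref{prop:newton},
started from $\nu^\circ$, applies this bound only to deterministic policies,
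so it produces a nondegenerate solution. Thus $\eps_{\det}=\eps_*$, and the
policies in \eqref{eq:blowup} can be chosen deterministic. Below $\eps_*$ the
optimal policy is deterministic. At $\eps_*$ the convexity argument applies
equally to the supremum over deterministic policies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
Fix $\eps>0$ and increase $L$ until $\nu^\circ$ has $f\ge1$. Constants may now
depend on $L,t_0,t_1$. Put $\delta:=\min\{1,1/(4|p|)\}$, and let $\tau_j$ be
the first time at which $\int_{t_1}^t\kappa\,\md s$ reaches $j$, capped at $T$.
Translate the Gaussian law in $\nu^\circ$ so that
$w=\delta\widehat w\mathbf 1_{(t_1,\tau_j]}$. By \eqref{eq:A1}, the resulting
policy $\nu_j$ is simple. On $(t_1,\tau_j]$ we have
$\rho^\top w-|w|^2/2\ge\delta\kappa/2$ and
$p^2|w|^2\le|p|\delta\kappa/4$. Therefore
\[
  \frac{\Gamma_T}{\Gamma_{t_0}}\le C\,\cE(2pw)_T^{1/2}
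  \exp\Big(-\frac{|p|\delta}4\int_{t_1}^{\tau_j}\kappa_s\,\md s\Big).
\]
On $[t_0,t_1]$ we have $\Gamma_s/\Gamma_{t_0}\ge1/C$. Insert both bounds in
\eqref{eq:hnu}, and recall that $pf\le p<0$. The Cauchy--Schwarz inequality,
dominated convergence and Jensen's inequality give
\[
  \limsup_{j\to\infty}h_{t_0}^{\nu_j}
  \le C\Big(\mE_{t_0}\exp\Big(-\int_{t_1}^T\kappa_s\,\md s\Big)
  \Big)^{|p|\delta/4}-\frac1C.
\]
By \eqref{eq:unbounded}, the right-hand side is negative with positive
probability. So is $h_{t_0}^{\nu_j}$ for some $j$, and hence $\eps>\eps_*$.
\end{proof}

\section{Proofs for Section~\ref{sec:modal}}\label{app:modal}

\begin{proof}[Proof of Theorem~\ref{thm:modal}]
We write $G^\eps$ to show the temperature. Let $\nu^\eps$ and $\nu^\cl$ be the
optimal policies, each evaluated at its own temperature. By Steps 1 and 3 in
the proof of Theorem~\ref{thm:main} and Lemma~\ref{lem:entropy}(iii), they are
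$K$-regular with one constant $K$ for all small $\eps$. By
\eqref{eq:expansion}, for small $\eps>0$ and $|\log h|\le K$,
\begin{equation}\label{eq:Gdifference}
  \delta_\eps/C\le G^0(h,Z)-G^\eps(h,Z)\le C\delta_\eps.
\end{equation}

\smallskip
\noindent\emph{(i) Value bias.}
The residual of $h^\eps$ relative to $\nu^\cl$ is
$(F^{\nu^\cl}-G^\eps)(h^\eps,Z^\eps)\le C\delta_\eps$.
Lemmas~\ref{lem:comparison} and~\ref{lem:regular}(ii) give the upper bound.
The residual of $h^\cl$ relative to $\nu^\eps$ is
\[
  R:=(F^{\nu^\eps}-G^0)(h^\cl,Z^\cl)\le-\delta_\eps/C.
\]
Thus $(h^\cl-h^\eps)/p=\cU^{\nu^\eps}[|R|]$, which gives the lower bound.

\smallskip
\noindent\emph{(ii) Mode bias.}
The last identity, the upper bound in (i) and Lemma~\ref{lem:regular}(ii) show
that $\|R\|_*\le C\delta_\eps$. By Lemma~\ref{lem:regular}(iii),
\begin{equation}\label{eq:bias}
  \|h^\eps-h^\cl\|_\infty+\|z^\eps-z^\cl\|_{\BMO}\le C\delta_\eps.
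\end{equation}
Now use \eqref{eq:A5} and the Lipschitz continuity of $h^{-1/\gamma}$ on
$\{|\log h|\le K\}$.

\smallskip
\noindent\emph{(iii) Deployment loss.}
We evaluate $\widehat\nu:=\widehat\nu^\eps$ at zero temperature, where it is
the greedy pair for $(h^\eps,Z^\eps)$. The residual of $h^\eps$ relative to
$\widehat\nu$ is $(G^0-G^\eps)(h^\eps,Z^\eps)$, which is bounded by
\eqref{eq:Gdifference}. By \eqref{eq:multiplicative},
$\Gamma^{\widehat\nu}\asymp\cE(z^\eps+p\,\sw(z^\eps))$, and this exponential
is a martingale by Lemma~\ref{lem:regular}(i). Hence $\widehat\nu$ is
admissible. Since $0\le pf=\tilde c\le C$, formula \eqref{eq:hnu} gives
$h^{\widehat\nu}\asymp1$. So $\widehat\nu$ is regular with a constant
independent of $\eps$. Lemma~\ref{lem:comparison} now yields
\[
  V_0(x)-J_0(\widehat\nu)=x^p\,\cU_0^{\widehat\nu}[\Xi],\qquad
  \Xi:=(G^0-F^{\widehat\nu})(h^\cl,Z^\cl)\ge0.
\]
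Apply \eqref{eq:newton} at zero temperature. Together with \eqref{eq:bias} it
gives $\|\Xi\|_*\le C\delta_\eps^2$, and together with (i) it gives
$\Xi_t\ge\delta_\eps^2(T-t)^2/C$. The upper bound follows from
Lemma~\ref{lem:regular}(ii), and the lower bound from
$\mE\Gamma_t^{\widehat\nu}\asymp1$.
\end{proof}

\section{Proofs for Section~\ref{sec:pi}}\label{app:pi}

\begin{proof}[Proof of Theorem~\ref{thm:pi}]
The opening assertions and part (i) follow from
Proposition~\ref{prop:newton} and the uniqueness in
Theorem~\ref{thm:main}(i).

\smallskip
\noindent\emph{(ii) Modes.}
We have $\sigma^\top a^n=\sw(z^{n-1})$ and $c^n=(h^{n-1})^{-1/\gamma}$. The
claim follows from \eqref{eq:A5}, the uniform bound on $\log h^{n-1}$, and
\eqref{eq:rate}.

\smallskip
\noindent\emph{(iii) Densities.}
By \eqref{eq:gapKL} and \eqref{eq:newton},
\begin{equation}\label{eq:KLbound}
  \lambda\KL(\pi^n\Vert\pi^*)+\lambda\KL(\eta^n\Vert\eta^*)
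  \le C\big(|h^{n-1}-h|^2+|z^{n-1}-z|^2\big).
\end{equation}
The Gibbs densities do not depend on $Z$. The same two inequalities with
$Z=Z'=0$ therefore give
$\lambda\KL(\eta^n\Vert\eta^*)\le C|h^{n-1}-h|^2$. Now apply \eqref{eq:rate}.

\smallskip
\noindent\emph{(iv) Sharpness.}
All iterates are deterministic, so $z^n=z=0$, and \eqref{eq:KLbound} gives the
uniform bound. Put $D^n:=(h-h^n)/p\ge0$. Lemma~\ref{lem:comparison}, the lower
bound in \eqref{eq:newton}, and the relation
$\mE_t[\Gamma_s/\Gamma_t]\asymp1$ for regular policies give
\[
  D_t^{n+1}=\cU_t^{\nu^{n+1}}\big[(G-F^{\nu^{n+1}})(h,Z)\big]
  \ge b\int_t^T(D_s^n)^2\,\md s,
\]
with $b>0$ independent of $n$. If $h^0\ne h$, then $D^1$ is positive on some
interval $[0,t_1]$ with $t_1>0$. Put $t_n:=t_1(1/2+2^{-n})$ and
$\mu_n:=\min_{[0,t_n]}D^n$. Integrating only over $[t_{n+1},t_n]$ gives
$\mu_{n+1}\ge bt_12^{-n-1}\mu_n^2$. Hence
\[
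  2^{-n-1}\log\mu_{n+1}
  \ge2^{-n}\log\mu_n+2^{-n-1}\log(bt_12^{-n-1}).
\]
The last terms are summable, so $2^{-n}\log\mu_n$ is bounded below. This
proves the lower bound.
\end{proof}

\end{document}
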